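\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\yin}{y^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Explicit stabilized integrators for linear parabolic null control:\\
uniform convergence and sharp stage counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit stabilized methods integrate a diffusion problem of spectral radius $\Lambda$ with $\bigo(\sqrt\Lambda)$ stages. We study them when the solution has to be steered to zero, exactly or through a terminal penalty. We consider symmetric dissipative linear systems that can be controlled in any short time $t$ at a quadratic cost $e^{\bigo(1/t)}$, such as spectral Galerkin approximations of the heat equation with interior or boundary control. On time grids graded quadratically towards the final time, the damped Chebyshev and RKC methods have uniformly bounded optimal controls with $\bigo(\sqrt\Lambda\log\Lambda)$ stages in total. Under graded refinement, the optimal values converge with orders one and two respectively, and the controls with half these orders, uniformly in the stiffness and in the penalty. The logarithm is unavoidable for stable and internally stable explicit Runge-Kutta schemes with positive weights that depend on the system only through $\Lambda$. With constant steps, the Chebyshev and RKC methods need at least $c\Lambda^{3/4}$ stages.
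\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the time discretization, by fully explicit methods, of stiff optimal control problems of the form
\begin{equation}\label{eq:P}
V=\min_u\ \int_0^1|u(t)|^2dt+\frac1\alpha|y(1)|^2;\qquad \dot y=-Ay+Bu,\quad y(0)=\yin.
\end{equation}
The state $y$ takes values in a Euclidean space $H$ of large dimension, and the control $u$ in a real Hilbert space $U$. The map $B:U\to H$ is linear and bounded, and $A$ is symmetric with spectrum in $[0,\Lambda]$, where $\Lambda\ge2$. The penalty parameter is $\alpha\ge0$, and $\alpha=0$ stands for the constraint $y(1)=0$, that is, for null control. The model case is a heat equation discretized in space, with $\Lambda$ of size $\Delta x^{-2}$.

We assume throughout that, for some $K\ge1$, all $\psi\in H$ and all $t\in(0,1]$,
\begin{equation}\label{eq:H}
\|B^*(I+A)^{-1}\|\le K,\qquad
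|e^{-tA}\psi|\le e^{K/t}\Big(\int_0^t|B^*e^{-\tau A}\psi|^2d\tau+\alpha|\psi|^2\Big)^{1/2}.
\end{equation}
The first inequality allows for Dirichlet boundary control. The second says that problem \eqref{eq:P} with horizon $t$ has value at most $e^{2K/t}|\yin|^2$. For fixed $\alpha>0$ it holds for every $A$ and $B$. For spectral Galerkin approximations of the heat equation it holds for all $\alpha\geq 0$, with $K$ independent of $\Lambda$ and $\alpha$ (see Section~\ref{sec:galerkin}).

Explicit stabilized methods, such as the Chebyshev method of order one and the Runge-Kutta-Chebyshev (RKC) method of order two \cite{HoS80}, take a step of size $h$ with $\bigo(1+\sqrt{h\Lambda})$ stages. For initial value problems, error bounds independent of $\Lambda$ go back to \cite{VHS90}; see also \cite{ABV21}. Almuslimani and Vilmart \cite{AV} brought these methods to optimal control, in the Runge-Kutta framework of \cite{Hager00,BL06}. They derived stable recurrences for the costate and proved orders one and two for a fixed system of ordinary differential equations. Their experiments on a partial differential equation with a small terminal penalty parameter indicate that convergence persists there. This raises the question of what happens when $\Lambda\to\infty$ and $\alpha\to0$.

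This limit is delicate even for implicit methods \cite{MZ10}. The controllability Gramian can have eigenvalues of size $e^{-c\sqrt\Lambda}$, far below the truncation error of the integrator. The heat equation with a localized control, discretized by the implicit Euler method, is not even approximately controllable \cite{Zh08}. The general uniform results for constant steps control only a band of low frequencies \cite{Zh08,EV10}, or allow a small terminal error \cite{BHL11,BH20,GH20,LW26}. An error bound for the time discretization of the controls is proved in \cite{BHL11}, but it is not uniform in the spatial mesh.

We show that the methods of \cite{AV}, with fixed positive damping, pass to this limit if the step is proportional to the square of the remaining time, outside a thin final layer. Our results are the following.
\begin{itemize}
\item Under \eqref{eq:H}, a total of $\bigo(\sqrt\Lambda\log\Lambda)$ stages gives a discrete problem whose value is bounded uniformly in $\Lambda$ and $\alpha$. For $\alpha=0$ this is exact null controllability, without filtering (Theorem~\ref{th:obs} and Proposition~\ref{prop:cost}).
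\item On graded grids with largest step $\bigo(h)$, the method of order $q\in\{1,2\}$ approximates the optimal value up to $Ch^q$ and the optimal control up to $Ch^{q/2}$. For $|\yin|\le1$, the constant depends only on $K$ and the damping (Theorem~\ref{th:conv}). This takes $\bigo(\sqrt{\Lambda/h}\,|\log h|+h^{-q-1})$ additional stages.
\item The count $\sqrt\Lambda\log\Lambda$ is sharp. It is needed for uniform null controllability of heat equations on the sphere by every stable and internally stable explicit Runge-Kutta scheme with positive weights that is chosen independently of the diffusivity. With constant steps, the methods of \cite{AV} need at least $c\Lambda^{3/4}$ stages (Theorem~\ref{th:lower}).
\end{itemize}
Over the class \eqref{eq:H}, implicit Runge-Kutta methods save only the logarithm (Remark~\ref{rem:implicit}). All counts refer to one sweep through the state or costate equation, in exact arithmetic. We do not study the number of sweeps made by an optimization algorithm, nor nonlinear dynamics.

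The proofs use several known ideas. Matching the frequency $\lambda$ with the remaining time $\lambda^{-1/2}$ comes from the Lebeau-Robbiano method \cite{LR95,Mi10}. Integral representations were used in \cite{EZ15} to transfer observability to time discretizations of conservative systems. We truncate series in the time derivative at a large order, as in backward error analysis \cite[Chap.~IX]{HLW06}. The lower bound uses the logarithmic integral from the theory of fast decreasing polynomials \cite{IT90}.

Section~\ref{sec:pre} sets up the discrete problem and collects the properties of the integrators. Section~\ref{sec:main} introduces the grids and proves uniform observability and convergence. Section~\ref{sec:heat} applies these results to the heat equation and proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Discretization, double adjoint, and duality}

We number the steps from the final time. Let $0=\tau_0<\dots<\tau_N=1$, $h_k=\tau_{k+1}-\tau_k$ and $y_k\approx y(1-\tau_k)$, so that $y_0$ is the final state. Step $k$ uses a Runge-Kutta method $(a_{ij},b_i)$ with $s_k$ stages, where $b_i>0$ and $\sum_ib_i=1$. The method may depend on $k$, which we omit from the notation. The total number of stages is $S=\sum_ks_k$. As in \cite{Hager00,AV}, each stage has its own control, and the discrete problem is
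\begin{equation}\label{eq:DP}
\begin{split}
V_h&=\min\ \|(u_{ki})\|_h^2+\frac1\alpha|y_0|^2,\qquad y_N=\yin,\\
y_{ki}&=y_{k+1}+h_k\sum_ja_{ij}(-Ay_{kj}+Bu_{kj}),\\
y_k&=y_{k+1}+h_k\sum_ib_i(-Ay_{ki}+Bu_{ki}).
\end{split}
\end{equation}
Here $\|\cdot\|_h$ is the norm of the inner product $\ip{(u_{ki})}{(v_{ki})}_h=\sum_{k,i}h_kb_i\ip{u_{ki}}{v_{ki}}$.

With $\mathcal A=(a_{ij})$ and $\mathbf 1=(1,\dots,1)^T$, define
\[
R_i(z)=\big((I-z\mathcal A)^{-1}\mathbf 1\big)_i,\qquad
b_i\tilde R_i(z)=\big(b^T(I-z\mathcal A)^{-1}\big)_i .
\]
These are the stability functions of the internal stages of the method and of its double adjoint $(b_ja_{ji}/b_i,b_i)$, in the terminology of \cite{AV}. By the resolvent identity, the stability function $R(z)=1+z\sum_ib_iR_i(z)$ satisfies
\begin{equation}\label{eq:green}
R(z)-R(z')=(z-z')\sum_ib_i\tilde R_i(z)R_i(z').
\end{equation}
This exact relation between the two families of stages is our main tool.

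The discrete costate with terminal value $\psi\in H$ is
\begin{equation}\label{eq:costate}
p_k=\Pi_k(A)\psi,\qquad p_{ki}=\tilde R_i(-h_kA)p_k,\qquad \Pi_k(\lambda)=\prod_{l<k}R(-h_l\lambda).
\end{equation}
Since $y_k=R(-h_kA)y_{k+1}+h_k\sum_ib_i\tilde R_i(-h_kA)Bu_{ki}$, we have
\begin{equation}\label{eq:pairing}
\ip{y_0}{\psi}=\ip{\yin}{p_N}+\ip{(u_{ki})}{(B^*p_{ki})}_h .
\end{equation}
We introduce
\begin{align*}
Q_h(\psi)&=\|(B^*p_{ki})\|_h^2+\alpha|\psi|^2,& J_h(\psi)&=2\ip{\yin}{p_N}-Q_h(\psi),\\
Q(\psi)&=\int_0^1|B^*e^{-tA}\psi|^2dt+\alpha|\psi|^2,& J(\psi)&=2\ip{\yin}{e^{-A}\psi}-Q(\psi).
\end{align*}
By \eqref{eq:pairing}, the cost of a feasible control exceeds $J_h(\psi)$ by $\|(u_{ki}+B^*p_{ki})\|_h^2+\alpha^{-1}|y_0-\alpha\psi|^2$, where the last term is absent if $\alpha=0$. Hence, if $Q_h$ is positive definite and $\varphi_h$ maximizes $J_h$, then $V_h=J_h(\varphi_h)=Q_h(\varphi_h)$. The unique optimal control is $u_{ki}=-B^*p_{ki}$, with $\psi=\varphi_h$.

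The form $Q$ is positive definite by \eqref{eq:H}. In the same way, the maximizer $\varphi$ of $J$ satisfies $V=J(\varphi)=Q(\varphi)\le e^{2K}|\yin|^2$ and
\begin{equation}\label{eq:euler}
e^{-A}\yin=\int_0^1e^{-tA}Bw(t)\,dt+\alpha\varphi,\qquad w(t):=B^*e^{-tA}\varphi .
\end{equation}
The optimal control is given by $u(1-t)=-w(t)$. From now on $t$ denotes the remaining time.

\subsection{Explicit stabilized methods}

The analysis uses only the following properties of the integrator.

\begin{definition}\label{def:adm}
Let $q\in\{1,2\}$ and $\gamma\in(0,1]$. The scheme is \emph{admissible} if the method of each step $k$ has positive weights and order $q$, and
\begin{enumerate}
\item[(i)] for $z\in[-h_k\Lambda,0]$, the matrix $I-z\mathcal A$ is invertible, $|R(z)|\le e^{-\gamma\min(|z|,1)}$, and $|\tilde R_i(z)|\le1/\gamma$;
\item[(ii)] $R_i$ and $\tilde R_i$ are analytic and bounded by $1/\gamma$ on the complex disc $|z|\le\gamma$.
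\end{enumerate}
\end{definition}

For an admissible scheme, Cauchy's estimates give
\begin{equation}\label{eq:expand}
\begin{gathered}
R(z)=e^z+\bigo(|z|^{q+1}),\\
R_i(z)=1+c_iz+\bigo(|z|^q),\qquad \tilde R_i(z)=1+\tilde c_iz+\bigo(|z|^q)
\end{gathered}
\end{equation}
on the disc, where $\sum_ib_ic_i=\sum_ib_i\tilde c_i=\frac12$. For $q=2$ these two sums are computed from \eqref{eq:green}, and for $q=1$ we simply put $c_i=\tilde c_i=\frac12$. The implied constants, $|c_i|$ and $|\tilde c_i|$ are bounded in terms of $\gamma$. By (i), the expansions of $R$ and $\tilde R_i$ also hold on $[-h_k\Lambda,0]$.

We now recall the two methods of \cite{AV}. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. For a fixed damping $\eta>0$ and $s\ge2$, put
\[
\omega_0=1+\frac\eta{s^2},\quad \omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)},\quad
\omega_2=\frac{T_s'(\omega_0)}{T_s''(\omega_0)},\quad d=\frac{\omega_1}{\omega_q},\quad \beta_s=\frac{1+\omega_0}{\omega_q},
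\]
and $t_i=T_i(\omega_0)$. With $f_i=-AY_i+Bu_{ki}$ for $0\le i<s$, step $k$ reads
\begin{equation}\label{eq:rkc}
\begin{split}
Y_0&=y_{k+1},\qquad t_1Y_1=\omega_0Y_0+\omega_qh_kf_0,\\
t_{i+1}Y_{i+1}&=2\omega_0t_iY_i-t_{i-1}Y_{i-1}+2\omega_qt_ih_kf_i,\qquad 1\le i<s,\\
y_k&=(1-d)Y_0+dY_s .
\end{split}
\end{equation}
This is the Chebyshev method for $q=1$, and the form of RKC introduced in \cite{AV} for $q=2$. The costate \eqref{eq:costate} is computed by the recurrences given there. The role of $U_j$ in the next proof is familiar from the study of internal stability \cite{VHS90}.

\begin{proposition}\label{prop:adm}
We have $\beta_s\asymp s^2$, with constants depending only on $\eta$. If $h_k\Lambda\le\beta_{s_k}$ for all $k$, then \eqref{eq:rkc} is admissible, with $\gamma$ depending only on $\eta$.
\end{proposition}

\begin{proof}
Put $\xi=\omega_0+\omega_qz$. Solving \eqref{eq:rkc} for a scalar linear problem with a source term gives
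\begin{gather*}
R(z)=1-d+d\,\frac{T_s(\xi)}{t_s},\qquad R_i(z)=\frac{T_i(\xi)}{t_i},\qquad
\tilde R_i(z)=\frac{U_{s-1-i}(\xi)}{U_{s-1-i}(\omega_0)},\\
b_0=\frac{\omega_1}{t_s}U_{s-1}(\omega_0)>0,\qquad b_i=\frac{2\omega_1t_i}{t_s}U_{s-1-i}(\omega_0)>0\quad(1\le i<s).
\end{gather*}
The order is read off from $R$.

If $|\xi-1|=\bigo(s^{-2})$, then $\xi=\cos\vartheta$ with a complex $\vartheta=\bigo(1/s)$. Thus $T_j(\xi)=\bigo(1)$ and $U_j(\xi)=\bigo(j+1)$ for $j\le s$. Cauchy's estimates and the inequality $T_s^{(j)}(\omega_0)\ge T_s^{(j)}(1)$ now give $T_s^{(j)}(\omega_0)\asymp s^{2j}$ for $j=0,1,2$. Hence $\omega_q\asymp s^{-2}$, $d\asymp1$ and $\beta_s\asymp s^2$, and (ii) follows.

We have $d\le1$, because $T_s'/T_s$ decreases on $[1,\infty)$. For $z\in[-\beta_s,0]$ we have $\xi\in[-1,\omega_0]$, so $|\tilde R_i(z)|\le1$. If $\xi\in[-1,1]$, then $|R(z)|\le1-d\eta/(1+\eta)$, since $t_s\ge1+\eta$. If $\xi\in[1,\omega_0]$, then $0\le R(z)\le1-\omega_1s^2|z|/t_s$, since $T_s'\ge s^2$ there. This proves (i).
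\end{proof}

\section{Explicit stabilized methods for null control}\label{sec:main}

\subsection{Graded grids and their cost}

We impose two conditions on the grid, with parameters $\sigma,h\in(0,\frac12]$:
\begin{align}
h_k&\le\sigma\,(\tau_k^2+\Lambda^{-1}),\label{eq:G1}\\
h_k&\le h\,(\tau_k+h^q)^2.\label{eq:G2}
\end{align}
The first, with a fixed small $\sigma$, ensures controllability. The second governs the accuracy.

\begin{proposition}\label{prop:cost}
The methods \eqref{eq:rkc} can be run, with $h_k\Lambda\le\beta_{s_k}$, on a grid satisfying \eqref{eq:G1} with $S\le C\sqrt\Lambda\log\Lambda$. They can be run on a grid satisfying both \eqref{eq:G1} and \eqref{eq:G2} with
\begin{equation}\label{eq:cost}
S\le C\big(\sqrt\Lambda\log\Lambda+\sqrt{\Lambda/h}\,|\log h|+h^{-q-1}\big).
\end{equation}
The constant $C$ depends only on $\sigma$ and $\eta$.
\end{proposition}

\begin{proof}
Let $\bar h(\tau_k)$ be the right-hand side of \eqref{eq:G1} in the first case, and the minimum of the two right-hand sides in the second. Take $h_k=\bar h(\tau_k)$, shortening the step that reaches $1$. That step needs at most $C\sqrt\Lambda$ stages. On every other step $\bar h\le4h_k$, and we can choose $s_k\le C(1+\sqrt{h_k\Lambda})$. Therefore
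\[
S\le C\sqrt\Lambda+C\int_0^1\Big(\frac1{\bar h(t)}+\sqrt{\frac{\Lambda}{\bar h(t)}}\Big)dt,
\]
which gives both bounds.
\end{proof}

In the rest of this section, $C$ and the constants in $\bigo(\cdot)$ depend only on $K$ and $\gamma$. We put
\[
\kappa=4K+4,\qquad C_0=\frac{(\kappa+1)^2}{4\gamma},\qquad |\psi|_\kappa=|e^{-\kappa\sqrt A}\psi|.
\]
Let $E_m$ be the spectral projector of $A$ for the interval $[0,m^2]$. Then
\begin{equation}\label{eq:shells}
|\psi|_\kappa\le\sum_{m=1}^{\lceil\sqrt\Lambda\rceil}e^{-\kappa(m-1)}|E_m\psi|.
\end{equation}
Assumption \eqref{eq:H} with $t=1/m$ gives $|E_m\psi|\le e^{(K+1)m}Q(\psi)^{1/2}$. We obtain a weighted inequality of the type proved in \cite{FZ00},
\begin{equation}\label{eq:contobs}
|\psi|_\kappa^2\le CQ(\psi).
\end{equation}

\subsection{Uniform observability}

Our first theorem says that \eqref{eq:contobs} survives discretization, on the whole spectrum and without a remainder.

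\begin{theorem}\label{th:obs}
There is $\sigma>0$, depending only on $K$ and $\gamma$, with the following property. Assume \eqref{eq:H}, and consider an admissible scheme on a grid satisfying \eqref{eq:G1}. Then
\begin{equation}\label{eq:obs}
|\psi|_\kappa^2\le CQ_h(\psi)\qquad\text{for all }\psi\in H.
\end{equation}
Problem \eqref{eq:DP} has a unique solution, also when $\alpha=0$, and $V_h\le C|\yin|^2$.
\end{theorem}

We first measure the damping produced by the grid.

\begin{lemma}\label{lem:decay}
Let $W_t(\lambda)=\exp\big(-\min\{\gamma t\lambda,(\kappa+1)\sqrt\lambda\}\big)$. Consider an admissible scheme satisfying \eqref{eq:G1} with $\sigma\le\gamma^2/(2(\kappa+1)^2)$. For $\lambda\in[0,\Lambda]$ and $t\ge0$,
\begin{equation}\label{eq:W}
e^{-t\lambda}|\Pi_k(\lambda)|\le W_{t+\tau_k}(\lambda),\qquad
(1+\lambda)^4e^{\kappa\sqrt\lambda}W_t(\lambda)\le Ce^{C_0/t},
\end{equation}
where $t>0$ in the second bound. In particular, if $t+\tau_k>0$,
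\begin{equation}\label{eq:smooth}
|(I+A)^4e^{-tA}p_k|\le Ce^{C_0/(t+\tau_k)}|\psi|_\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda>0$ and $t_*=(2\sigma\lambda)^{-1/2}$. The steps with $\tau_l\le t_*$ satisfy $h_l\lambda\le1$, and those among them with $l<k$ have total length at least $\min(\tau_k,t_*)$. Hence $|\Pi_k(\lambda)|\le e^{-\gamma\lambda\min(\tau_k,t_*)}$, which gives the first bound. The second follows from $(1+\lambda)^4\le Ce^{\sqrt\lambda}$ and $(\kappa+1)\sqrt\lambda-\gamma t\lambda\le C_0/t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs}]
We recover a continuous observation from the stages of the costate, up to an exponentially small error. Let $L\ge2$ be an integer, to be chosen below. We take $\sigma$ small in terms of $K,\gamma,L$. The constants $C$ in this proof do not depend on $L$ or $\sigma$.

Fix an integer $1\le m\le\lceil\sqrt\Lambda\rceil$. The steps with $\tau_k\le1/m$ satisfy $h_k\le5\sigma/m^2$. Hence there are grid points $\tau_{k_1}\in[\frac1{8m},\frac1{4m}]$ and $\tau_{k_2}\in[\frac3{4m},\frac1m]$. Put $P_k(\lambda)=\prod_{l=k_1}^{k-1}R(-h_l\lambda)$. Telescoping $P_k(\lambda)/P_k(\zeta)$ and using \eqref{eq:green}, we find
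\begin{equation}\label{eq:cauchy}
\frac1{\lambda-\zeta}=\sum_{k=k_1}^{k_2-1}\sum_ih_kb_i\,\tilde R_i(-h_k\lambda)P_k(\lambda)\,\frac{R_i(-h_k\zeta)}{P_{k+1}(\zeta)}
+\frac{P_{k_2}(\lambda)}{P_{k_2}(\zeta)(\lambda-\zeta)} .
\end{equation}
Set
\[
\bar t=\frac1{4m},\quad n=Lm,\quad \eps=\frac1{16Lm^2},\quad
F_t(\zeta)=\frac{e^{-t\zeta}}{(1+\eps\zeta)^{n}}\quad(0\le t\le\bar t).
\]
Consider the rectangle $-\frac1{2\eps}\le\re\zeta\le-1$, $|\im\zeta|\le\frac3\eps$, and let $\Gamma$ be its right side. On the rectangle, $|h_l\zeta|\le C\sigma L$ for $l<k_2$, and $\sum_{l<k_2}|h_l\zeta|^2\le C\sigma L^2m$. For small $\sigma$, \eqref{eq:expand} therefore gives
\begin{equation}\label{eq:Pinv}
|P_k(\zeta)|^{-1}\le e^m\,e^{(\tau_k-\tau_{k_1})\re\zeta},\qquad k_1\le k\le k_2 .
\end{equation}

For $\lambda\in[0,\Lambda]$, Cauchy's formula reads
\[
F_t(\lambda)=\frac1{2\pi\ii}\int_{-1-\ii\infty}^{-1+\ii\infty}\frac{F_t(\zeta)}{\lambda-\zeta}\,d\zeta .
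\]
The part of the line outside $\Gamma$ contributes at most $C\eps^{-1}3^{-n}/(1+\lambda)$. On $\Gamma$ we insert \eqref{eq:cauchy}, and we move the integral of its last term to the other three sides of the rectangle. There we have
\[
\Big|\frac{F_t(\zeta)}{P_{k_2}(\zeta)}\Big|\le e^me^{\bar t\re\zeta}|1+\eps\zeta|^{-n}\le e^{m-n}.
\]
Indeed, $|1+\eps\zeta|\ge3$ on the horizontal sides, while $\bar t\re\zeta=-2n$ and $|1+\eps\zeta|\ge\frac12$ on the left side. Since $|P_{k_2}(\lambda)|\le1$, and $|F_t|\le C$ on $\Gamma$, we obtain
\[
F_t(\lambda)=\sum_{k=k_1}^{k_2-1}\sum_ih_kb_i\,g_{ki}(t)\,\tilde R_i(-h_k\lambda)P_k(\lambda)+r_t(\lambda),
\]
with real coefficients $|g_{ki}(t)|\le C\eps^{-1}e^m$ and with $(1+\lambda)|r_t(\lambda)|\le C\eps^{-1}e^{m-n}$. By the Cauchy-Schwarz inequality and the first part of \eqref{eq:H},
\[
|B^*F_t(A)p_{k_1}|\le C\eps^{-1}e^m\big(Q_h(\psi)^{1/2}+e^{-Lm}|p_{k_1}|\big),\qquad 0\le t\le\bar t.
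\]

The left side is the norm of the continuous observation of $\psi'=(I+\eps A)^{-n}p_{k_1}$. Moreover $\alpha|\psi'|^2\le\alpha|\psi|^2\le Q_h(\psi)$. We apply \eqref{eq:H} to $\psi'$ at time $\bar t$. For $\lambda\le m^2$ and $l<k_1$ we have $R(-h_l\lambda)\ge e^{-2h_l\lambda}$ if $\sigma$ is small, so that $F_{\bar t}(\lambda)\Pi_{k_1}(\lambda)\ge e^{-m}$. Thus
\[
|E_m\psi|\le e^m|e^{-\bar tA}\psi'|\le CLe^{(4K+3)m}\big(Q_h(\psi)^{1/2}+e^{-Lm}|p_{k_1}|\big).
\]
Lemma~\ref{lem:decay} gives $|p_{k_1}|\le Ce^{8C_0m}|\psi|_\kappa$. Summing in \eqref{eq:shells},
\[
|\psi|_\kappa\le CL\,Q_h(\psi)^{1/2}+CL\sum_{m\ge1}e^{(8C_0-L)m}\,|\psi|_\kappa .
\]
We choose $L$ so that the coefficient of $|\psi|_\kappa$ on the right is at most $\frac12$, and then fix $\sigma$. This proves \eqref{eq:obs}. Finally, $|p_N|^2\le CQ_h(\psi)$ by \eqref{eq:smooth}, so $V_h=\max J_h\le C|\yin|^2$.
\end{proof}

\subsection{Convergence analysis}

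\begin{theorem}\label{th:conv}
Assume \eqref{eq:H}, and let $\sigma$ be as in Theorem~\ref{th:obs}. There is $h_*>0$, depending only on $K$ and $\gamma$, such that the following holds for $0<h\le h_*$. For an admissible scheme of order $q\in\{1,2\}$ on a grid satisfying \eqref{eq:G1} and \eqref{eq:G2}, the solutions of \eqref{eq:P} and \eqref{eq:DP} satisfy
\[
|V_h-V|+\sum_{k,i}b_i\int_{\tau_k}^{\tau_{k+1}}|u_{ki}-u(1-t)|^2dt\le Ch^q|\yin|^2 .
\]
The constant $C$ depends only on $K$ and $\gamma$.
\end{theorem}

In this subsection we assume $|\yin|\le1$, write $\delta=h^q$, and take $h$ small. By \eqref{eq:contobs} and by \eqref{eq:smooth} with $k=0$,
\begin{equation}\label{eq:phi}
|\varphi|_\kappa\le C,\qquad |(I+A)^4e^{-tA}\varphi|\le Ce^{C_0/t}\quad(t>0).
\end{equation}
We define $w(t)$ by \eqref{eq:euler} for all $t>0$, and put $w(t)=0$ for $t\le0$. The bounds on $w$ that follow from \eqref{eq:phi} are exponentially large near $t=0$. The proof needs two lemmas, and the first replaces these bounds by polynomial ones.

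\begin{lemma}\label{lem:reg}
For all $\eps>0$,
\begin{equation}\label{eq:shift}
Q(\varphi-e^{-\eps A}\varphi)+\int_0^\eps|w|^2\le C\eps,\qquad
\|w(\cdot+\eps)-w\|^2_{L^2(-\infty,4)}\le C\eps .
\end{equation}
If $0<\theta\le2$ and $n\ge(3C_0+2)/\theta$ is an integer, then
\begin{equation}\label{eq:bernstein}
\|w^{(j)}\|_{L^2(\theta,3)}\le C\theta\,(\pi n/\theta)^j,\qquad 1\le j\le n.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $w$ and $w'$ are bounded by $C$ on $[\frac12,\infty)$. Since $\varphi$ maximizes $J$,
\begin{align*}
Q(\varphi-e^{-\eps A}\varphi)&=J(\varphi)-J(e^{-\eps A}\varphi)\\
&\le2\eps|Ae^{-A}\varphi|+\int_1^{1+\eps}|w|^2-\int_0^\eps|w|^2 .
\end{align*}
This is the first bound in \eqref{eq:shift}. It implies the second on $(-\infty,1)$, and on $(1,4)$ we use the bounds for $w$ and $w'$.

Next, write $(\arsinh\xi)^j=\sum_{l\ge j}e_l\xi^l$, where $\sum_l|e_l|=(\arcsin1)^j=(\pi/2)^j$. Treating $|\xi|\le1$ and $|\xi|\geq1$ separately, we get for all real $\xi$
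\[
\Big|(\arsinh\xi)^j-\sum_{l=j}^ne_l\xi^l\Big|\le2(\pi/2)^j|\xi|^n .
\]
Take $\eps=\theta/(2n)$ and $\xi=-\sinh(\eps\lambda)$, so that $|\xi|^n\le2^{-n}e^{\theta\lambda/2}$. The central difference $Dw(t)=\frac12(w(t+\eps)-w(t-\eps))$ multiplies $e^{-t\lambda}$ by $\xi$. For $t\ge\theta$, we deduce from \eqref{eq:H} and \eqref{eq:phi} that
\[
\Big|\eps^jw^{(j)}(t)-\sum_{l=j}^ne_lD^lw(t)\Big|
\le C(\pi/2)^j2^{-n}e^{2C_0/\theta}\le C(\pi/2)^j\theta .
\]
For $1\le l\le n$, \eqref{eq:shift} gives $\|D^lw\|_{L^2(\theta,3)}\le\|Dw\|_{L^2(-\infty,4)}\le C\sqrt\eps\le C\theta$. This proves \eqref{eq:bernstein}.
\end{proof}

We group the steps by scale. The \emph{levels} are the numbers $\theta=\delta,2\delta,4\delta,\dots$ not exceeding $1+\delta$. The index $k$ has level $\theta$ if $\theta\le\tau_k+\delta<2\theta$. To each level we attach a truncation order and a frequency,
\[
n=n(\theta)=\lceil M/\theta\rceil\geq 2,\qquad \omega=\omega(\theta)=20n/\theta,\qquad\text{where } M=(12C_0+8)/\gamma .
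\]
In formulas involving an index $k$, the quantities $\theta,n,\omega$ refer to its level. We have $\omega\le C/\theta^2$, so \eqref{eq:G2} gives
\begin{equation}\label{eq:disp}
h_l\omega\le Ch\quad(l\le k),\qquad \sum_{l\le k}(h_l\omega)^{q+1}\le C\delta/\theta\le C .
\end{equation}
For a function $m$ analytic at $0$, let $m^{[n]}$ be its Taylor polynomial of degree $n$. We write $\partial=d/dt$.

\begin{lemma}\label{lem:quad}
Let $g\in H^{n(\delta)+1}(0,2;U)$ satisfy, for $t\in[0,2]$ and all levels $\theta$,
\begin{equation}\label{eq:regular}
\int_0^t|g|^2\le C(t+\delta),\qquad \|g^{(j)}\|_{L^2(\theta-\delta,2)}\le C\theta\omega^j\quad(1\le j\le n+1).
\end{equation}
Let $m_{ki}$ be analytic on $|\zeta|\le3\omega$, with real Taylor coefficients, and suppose that on this disc
\begin{equation}\label{eq:symbol}
m_{ki}(0)=1,\qquad m_{ki}(\zeta)=1+\hat c_ih_k\zeta+\bigo(\delta/\theta),
\end{equation}
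where $|\hat c_i|\le C$ and $\sum_ib_i\hat c_i=\frac12$ for each step. Then $g_{ki}=m_{ki}^{[n]}(\partial)g(\tau_k)$ satisfies
\[
\Big|\|(g_{ki})\|_h^2-\int_0^1|g|^2\Big|+\sum_{k,i}b_i\int_{\tau_k}^{\tau_{k+1}}|g_{ki}-g(t)|^2dt\le C\delta .
\]
\end{lemma}

\begin{proof}
Put $[f]_\theta^2=\sum_kh_k\max_{[\tau_k,\tau_{k+1}]}|f|^2$, where the sum is over the steps of level $\theta$. These steps lie in $[\theta-\delta,\min(3\theta,1)]$, and on each of them $h_k\max|f|^2\le2\int|f|^2+2h_k^2\int|f'|^2$. Hence
\[
[g]_\theta\le C\theta^{1/2},\qquad [g^{(j)}]_\theta\le C\theta\omega^j\quad(1\le j\le n).
\]
By Cauchy's estimates, $g_{ki}=g(\tau_k)+\hat c_ih_kg'(\tau_k)+e_{ki}$ with
\[
|e_{ki}|\le C\frac\delta\theta\sum_{j=1}^n(3\omega)^{-j}|g^{(j)}(\tau_k)|.
\]
The restriction of $(e_{ki})$ to one level therefore has $\|\cdot\|_h$-norm at most $C\delta$.

Both $\sum_ib_i|g(\tau_k)+\hat c_ih_kg'(\tau_k)|^2$ and the mean of $|g|^2$ over the step are equal to
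\[
|g(\tau_k)|^2+h_k\ip{g(\tau_k)}{g'(\tau_k)}+\bigo\big(h_k^2\max(|g'|^2+|g||g''|)\big).
\]
By \eqref{eq:disp}, level $\theta$ thus contributes at most $C(h^2\theta^{3/2}+\delta\theta^{1/2})$ to the first term in the assertion, and at most $C(h^2\theta^2+\delta^2)$ to the second. Since $h^2\le\delta\le\theta$, both are $\bigo(\delta\theta^{1/2})$. Summing over the levels concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Telescoping, with \eqref{eq:expand}, \eqref{eq:W} and $\sum_lh_l^{q+1}\le C\delta$, gives for $k'\le k$, $t\ge0$ and $\lambda\in[0,\Lambda]$
\begin{equation}\label{eq:fan}
e^{-t\lambda}\big|\Pi_k(\lambda)-e^{-(\tau_k-\tau_{k'})\lambda}\Pi_{k'}(\lambda)\big|
\le C\delta\lambda^{q+1}\max_{l<k}W_{t+\tau_k-h_l}(\lambda),
\end{equation}
where an empty maximum is zero. In particular, every discrete costate satisfies
\begin{equation}\label{eq:free}
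\big|(I+A)\big(p_N-e^{-(1-\tau_{k'})A}p_{k'}\big)\big|\le C\delta|\psi|_\kappa .
\end{equation}

\medskip\noindent\emph{Step 1: lower bound for $V_h$.}
Take $\psi=e^{-\delta A}\varphi$ and $g=w(\cdot+\delta)$. By Lemma~\ref{lem:reg}, applied with $n+1$, the function $g$ satisfies \eqref{eq:regular}. By \eqref{eq:expand} and \eqref{eq:disp}, the functions
\[
\mu_{ki}(\zeta)=\tilde R_i(h_k\zeta)\prod_{l<k}R(h_l\zeta)e^{-h_l\zeta}
\]
satisfy \eqref{eq:symbol} with $\hat c_i=\tilde c_i$. We have
\[
B^*p_{ki}=\mu_{ki}^{[n]}(\partial)g(\tau_k)+B^*r(A)\varphi,\qquad
r(\lambda)=(\mu_{ki}-\mu_{ki}^{[n]})(-\lambda)\,e^{-(\tau_k+\delta)\lambda}.
\]
We claim that, for $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:rem}
|r(\lambda)|\le C\frac\delta\theta\Big(\frac\lambda\omega\Big)^ne^{-\theta\lambda}+C\delta(1+\lambda)^3e^{-(\kappa+1)\sqrt\lambda}.
\end{equation}
For $\lambda\le\omega$, the first term bounds the tail of the Taylor series. For $\lambda\ge\omega$, we compare both $\mu_{ki}^{[n]}(-\lambda)$ and $\mu_{ki}(-\lambda)$ with $1-\tilde c_ih_k\lambda$. By Cauchy's estimates, the first comparison again gives the first term of \eqref{eq:rem}. By \eqref{eq:expand}, and by \eqref{eq:fan} with $k'=0$ and $t=\delta$, the second gives at most $C\delta(1+\lambda)^3W_{\theta/2}(\lambda)$. Since $\lambda\ge20M/\theta^2$, we have $W_{\theta/2}(\lambda)=e^{-(\kappa+1)\sqrt\lambda}$. This proves \eqref{eq:rem}.

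Now $(\lambda/\omega)^ne^{-\theta\lambda/2}\le e^{-n}$ and $\theta^{-1}e^{-n+2C_0/\theta}\le C$. Hence \eqref{eq:W} gives $(1+\lambda)e^{\kappa\sqrt\lambda}|r(\lambda)|\le C\delta$, and so $|B^*r(A)\varphi|\le C\delta$. Lemma~\ref{lem:quad} yields
\[
Q_h(\psi)\le\int_\delta^{1+\delta}|w|^2+\alpha|\varphi|^2+C\delta\le Q(\varphi)+C\delta .
\]
Also $p_N=e^{-A}\varphi+\bigo(\delta)$, by \eqref{eq:free} and \eqref{eq:phi}. Therefore
\begin{equation}\label{eq:lowerV}
V_h\ge J_h(\psi)\ge V-C\delta .
\end{equation}

\medskip\noindent\emph{Step 2: a smooth controlled trajectory.}
Let $n_*=n(\delta)+1$. Let $\rho$ be the convolution of $n_*$ uniform probability densities on $[0,\delta/n_*]$, translated so that its support is $[\delta,2\delta]$. The function $v=\rho*w$ vanishes for $t\le\delta$. By Jensen's inequality and \eqref{eq:shift},
\begin{equation}\label{eq:v}
\int_0^t|v|^2\le\int_0^t|w|^2,\qquad \|v-w\|_{L^2(0,1)}^2\le C\delta .
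\end{equation}
Moreover, $v$ satisfies \eqref{eq:regular}. For $\theta\ge4\delta$, this follows from \eqref{eq:bernstein} applied with $\theta/4$ and $n+1$. For $\theta\le2\delta$, each derivative of $v$ turns one factor of $\rho$ into a difference quotient. Then \eqref{eq:shift} gives, for $1\le j\le n_*$,
\[
\|v^{(j)}\|_{L^2(0,2)}\le C(\delta/n_*)^{1/2}(2n_*/\delta)^j\le C\theta\omega^j .
\]

Define $x(t)=\int_t^2e^{-(\tau-t)A}Bv(\tau)\,d\tau$. Then $(A-\partial)x=Bv$ and
\[
x^{(j)}(t)=\int_t^2e^{-(\tau-t)A}Bv^{(j)}(\tau)\,d\tau-\sum_{l<j}A^{j-1-l}e^{-(2-t)A}Bv^{(l)}(2).
\]
For $l\le n$ we have $\|A^le^{-A}\|\le(\omega/2)^l$, and $|v^{(l)}(2)|\le C\omega^{l+1}$ by \eqref{eq:regular}. In the norm $|x|_-=|(I+A)^{-1}x|$, it follows that
\begin{equation}\label{eq:x}
|x^{(j)}(t)|_-\le C\omega^j,\qquad \theta-\delta\le t\le1,\quad 0\le j\le n+1 .
\end{equation}

\medskip\noindent\emph{Step 3: corrected stage controls.}
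Sampling $v$ would leave defects of algebraic size, and the costate could amplify them exponentially. We correct the samples by time derivatives so that \eqref{eq:green} cancels these defects.

Let $k_0$ be the largest index with $\tau_{k_0}\le\delta$. Then $\tau_{k_0}\ge\delta/2$, and so $\tau_k\ge\theta/3$ for $k\ge k_0$. For these $k$ define
\[
\nu_k(\zeta)=\prod_{l=k_0}^{k-1}\frac{e^{-h_l\zeta}}{R(-h_l\zeta)},\qquad
\nu_{ki}(\zeta)=\nu_k(\zeta)\frac{R_i(-h_k\zeta)}{R(-h_k\zeta)},
\]
and
\[
x_k=\nu_k^{[n]}(\partial)x(\tau_k),\qquad v_{ki}=\nu_{ki}^{[n]}(\partial)v(\tau_k).
\]
For $k<k_0$, where $v$ vanishes near $\tau_k$, put $v_{ki}=0$. On the disc $|\zeta|\le3\omega$, both $\nu_k$ and $\nu_{k+1}$ are $1+\bigo(\delta/\theta)$, and $\nu_{ki}$ satisfies \eqref{eq:symbol} with $\hat c_i=1-c_i$. Thus Lemma~\ref{lem:quad} applies to $(v_{ki})$.

Let $\psi\in H$ be arbitrary with $Q_h(\psi)\le1$, and consider its costate \eqref{eq:costate}. Theorem~\ref{th:obs} and \eqref{eq:smooth} give $|\psi|_\kappa\le C$ and
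\begin{equation}\label{eq:pbound}
|(I+A)p_{ki}|+|(I+A)p_{k+1}|\le Ce^{3C_0/\theta},\qquad k_0\le k<N .
\end{equation}
Identity \eqref{eq:green} can be written as
\[
h_k\sum_ib_i\tilde R_i(-h_k\lambda)(\lambda-\zeta)\nu_{ki}(\zeta)=\nu_k(\zeta)-R(-h_k\lambda)\,e^{h_k\zeta}\nu_{k+1}(\zeta).
\]
We truncate it at degree $n$ in $\zeta$ and substitute $(A,\partial)$ for $(\lambda,\zeta)$. We then apply it to $x$ at $\tau_k$ and take the inner product with $p_k$. If $\ell_{ki}$ is the coefficient of $\zeta^n$ in $\nu_{ki}$, the result is
\begin{equation}\label{eq:onestep}
\begin{split}
h_k\sum_ib_i\ip{v_{ki}}{B^*p_{ki}}
={}&\ip{x_k}{p_k}-\ip{(e^{h_k\zeta}\nu_{k+1})^{[n]}(\partial)x(\tau_k)}{p_{k+1}}\\
&-h_k\sum_ib_i\ell_{ki}\ip{x^{(n+1)}(\tau_k)}{p_{ki}} .
\end{split}
\end{equation}
Since $n\ge2$, we have $|\ell_{ki}|\le C(\delta/\theta)(3\omega)^{-n}$. By Taylor's formula, \eqref{eq:x} and \eqref{eq:disp},
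\begin{align*}
&\big|(e^{h_k\zeta}\nu_{k+1})^{[n]}(\partial)x(\tau_k)-\nu_{k+1}^{[n]}(\partial)x(\tau_{k+1})\big|_-\\
&\qquad\le C\omega^{n+1}\Big(h_k^{n+1}+\frac\delta\theta\sum_{j=1}^n(3\omega)^{-j}h_k^{n+1-j}\Big)
\le Ch_k\frac\delta\theta\,\omega\,3^{-n}.
\end{align*}
The choice of $M$ ensures that $\theta^{-1}\omega3^{-n}e^{3C_0/\theta}\le C$. If $k$ and $k+1$ have the same level, the right side of \eqref{eq:onestep} is therefore
\[
\ip{x_k}{p_k}-\ip{x_{k+1}}{p_{k+1}}+\bigo(h_k\delta).
\]
Otherwise $k+1$ has level $2\theta$, and $x_{k+1}$ is defined with the lower truncation order $n(2\theta)$. This adds an error of at most $C(\delta/\theta)3^{-n(2\theta)}e^{3C_0/\theta}\le C\delta\theta$, once per level. We sum over $k$, using $x_{k_0}=x(\tau_{k_0})$ and $|x_N-x(1)|_-\le C\delta$, and obtain
\begin{equation}\label{eq:summed}
\ip{(v_{ki})}{(B^*p_{ki})}_h=\ip{x(\tau_{k_0})}{p_{k_0}}-\ip{x(1)}{p_N}+\bigo(\delta).
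\end{equation}

\medskip\noindent\emph{Step 4: upper bound for $V_h$ and control error.}
The operator $G=\int\rho(\tau)e^{-(\tau-\tau_{k_0})A}d\tau$ is a contraction, because $\tau_{k_0}\le\delta$. By the definitions of $x$ and $v$,
\[
x(\tau_{k_0})=e^{-(1-\tau_{k_0})A}x(1)+\int\rho(\tau)e^{-(\tau-\tau_{k_0})A}\int_0^{1-\tau}e^{-tA}Bw(t)\,dt\,d\tau .
\]
We extend the inner integral to $(0,1)$, use \eqref{eq:euler}, and replace $Ge^{-A}\yin$ by $e^{-(1-\tau_{k_0})A}\yin$. Since $\|e^{-A/4}B\|+\|Ae^{-A/4}\|\le C$, this gives
\[
x(\tau_{k_0})=e^{-(1-\tau_{k_0})A}\big(\yin+x(1)\big)-\alpha G\varphi+e^{-A/2}\xi,\qquad|\xi|\le C\delta .
\]
We insert this in \eqref{eq:summed}, and use \eqref{eq:free}, $|x(1)|_-\le C$ and $|e^{-A/2}p_{k_0}|\le C$. Put $\chi=\Pi_{k_0}(A)G\varphi$, so that $|\chi|\le|\varphi|$. By homogeneity, we obtain for every $\psi\in H$
\[
\ip{\yin}{p_N}=\ip{(v_{ki})}{(B^*p_{ki})}_h+\alpha\ip{\chi}{\psi}+\bigo(\delta)\,Q_h(\psi)^{1/2}.
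\]
Now take $\psi=\varphi_h$. Then $B^*p_{ki}=-u_{ki}$ and $\ip{\yin}{p_N}=Q_h(\varphi_h)=V_h\le C$. Expanding the squares, and using Lemma~\ref{lem:quad} and \eqref{eq:v},
\begin{align*}
\|(v_{ki}+u_{ki})\|_h^2+\alpha|\chi-\varphi_h|^2
&=\|(v_{ki})\|_h^2+\alpha|\chi|^2-V_h+\bigo(\delta)\\
&\le V-V_h+C\delta .
\end{align*}
Together with \eqref{eq:lowerV}, this gives $|V_h-V|\le C\delta$ and $\|(v_{ki}+u_{ki})\|_h^2\le C\delta$. The bound for the control follows from Lemma~\ref{lem:quad}, \eqref{eq:v} and $u(1-t)=-w(t)$.
\end{proof}

\section{Application to the heat equation}\label{sec:heat}

\subsection{Approximation of the null control of minimal norm}\label{sec:galerkin}

Let $\Omega$ be a smooth bounded connected domain with Dirichlet conditions, or a compact connected Riemannian manifold without boundary. The heat equation is controlled on a nonempty open subset of $\Omega$, or through the Dirichlet data on a nonempty open subset of $\partial\Omega$. Accordingly, $B^*\psi$ is the restriction of $\psi$, or of $-\partial_n\psi$, to that set. It is known that
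\[
\|e^{t\Delta}\psi\|_{L^2(\Omega)}\le e^{K/t}\Big(\int_0^t\|B^*e^{\tau\Delta}\psi\|_{L^2}^2\,d\tau\Big)^{1/2},\qquad0<t\le1,
\]
for finite sums $\psi$ of eigenfunctions, with $K$ depending only on the geometry \cite{FI96,FZ00,LR95,Mi10}.

Let $H=H_\Lambda$ be spanned by the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda$. Let $A$ be the restriction of $-\Delta$, and let $\yin$ be the projection of the initial value. The space $H_\Lambda$ is invariant under the heat flow. Hence the inequality above and elliptic regularity give \eqref{eq:H}, with $K$ independent of $\Lambda$ and $\alpha$.

\begin{corollary}\label{cor:heat}
Let $u$ be the null control of minimal $L^2$ norm of the heat equation, for an initial value of $L^2$ norm at most one. Discretize in space on $H_\Lambda$, take $\alpha=0$, and apply \eqref{eq:rkc} on the second grid of Proposition~\ref{prop:cost}, with $\sigma$ and $h\le h_*$ as in Theorem~\ref{th:conv}. Then the number of stages satisfies \eqref{eq:cost}, and
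\[
\big|V_h-\|u\|_{L^2}^2\big|+\sum_{k,i}b_i\int_{\tau_k}^{\tau_{k+1}}|u_{ki}-u(1-t)|^2dt\le C\big(h^q+\Lambda^{-1/2}\big).
\]
The constants depend only on the geometry and on $\eta$.
\end{corollary}

\begin{proof}
Let $\Lambda'\ge\Lambda$, and mark the solutions of \eqref{eq:P} on the two spaces with superscripts. The functional $J$ on $H_\Lambda$ is the restriction of the one on $H_{\Lambda'}$. Hence
\[
\|u^{\Lambda'}-u^\Lambda\|_{L^2}^2=V^{\Lambda'}-V^\Lambda=\min_{\psi\in H_\Lambda}Q(\varphi^{\Lambda'}-\psi).
\]
Take $\eps=(\kappa+1)\Lambda^{-1/2}$, and split $e^{-\eps A}\varphi^{\Lambda'}=\psi+\psi^\perp$ with $\psi\in H_\Lambda$ and $\psi^\perp\perp H_\Lambda$. By \eqref{eq:H} and \eqref{eq:phi},
\[
Q(\psi^\perp)^{1/2}\le K|(I+A)\psi^\perp|\le C\sup_{\lambda\ge\Lambda}(1+\lambda)e^{-\sqrt\lambda}.
\]
With \eqref{eq:shift}, the minimum is at most $C\Lambda^{-1/2}$. Thus $u^{\Lambda'}$ converges as $\Lambda'\to\infty$. A control steers the heat equation to zero if and only if it does so for all the Galerkin systems. The limit is therefore a null control, and its norm is minimal. Theorem~\ref{th:conv} and Proposition~\ref{prop:adm} complete the proof.
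\end{proof}

\begin{remark}
Finite differences in several dimensions need not be null controllable. For interior control on Cartesian meshes, however, the relaxed inequality of \cite{BLR14} reads
\[
|e^{-tA}\psi|\le e^{C/t}\|B^*e^{-\cdot A}\psi\|_{L^2(0,t)}+e^{-c/\Delta x}|\psi|,\qquad C\Delta x\le t\le1,
\]
for small $\Delta x$. It gives \eqref{eq:H} with a uniform $K$ whenever $\alpha\ge e^{-2c/\Delta x}$, since the term $\alpha|\psi|^2$ suffices for $t<C\Delta x$. Theorems~\ref{th:obs} and~\ref{th:conv} apply in this whole range of penalties.
\end{remark}

\subsection{Lower bounds for the number of stages}

Consider $\partial_ty=\nu\Delta y+1_{\mathcal C}u$ on the unit sphere of $\mathbb R^3$, with diffusivity $\nu\in[1,2]$ and control on the cap $\mathcal C=\{x_3>\sqrt3/2\}$. Let $A$ be the restriction of $-\nu\Delta$ to its eigenspaces with eigenvalue at most $\Lambda$, and take $\alpha=0$. These systems satisfy \eqref{eq:H} with a common $K$. By Theorem~\ref{th:obs}, one scheme with $\bigo(\sqrt\Lambda\log\Lambda)$ stages controls all of them at bounded cost. This count cannot be lowered, even if the control cost and the stages of the costate may grow polynomially with $\Lambda$.

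\begin{theorem}\label{th:lower}
Fix $r>0$. Consider an explicit scheme \eqref{eq:DP} with positive weights, whose grid and coefficients may depend on $\Lambda$ but not on $\nu$. Assume that
\[
|\Pi_N(\lambda)|\le1,\qquad|\tilde R_i(-h_k\lambda)\Pi_k(\lambda)|\le\Lambda^r\qquad\text{for all }k,i\text{ and }\lambda\in[0,\Lambda].
\]
Assume also that $V_h\le\Lambda^{2r}|\yin|^2$ for the systems above, for all $\nu\in[1,2]$ and all $\yin$. Then, for $\Lambda$ large enough in terms of $r$,
\begin{equation}\label{eq:lower}
S\ge\frac1{16\pi^2}\sqrt\Lambda\,\log\Lambda .
\end{equation}
If the scheme consists of $N$ equal steps of \eqref{eq:rkc} with $s$ stages and $\Lambda/N\le\beta_s$, then $S\ge c(\eta)\Lambda^{3/4}$ for $\Lambda$ large enough in terms of $r$ and $\eta$.
\end{theorem}

\begin{proof}
Every $\lambda\in[6,\Lambda]$ can be written as $\nu\ell(\ell+1)$, with $\nu\in[1,2]$ and an integer $\ell\ge\sqrt\lambda/2$. The corresponding eigenfunction $\re(x_1+\ii x_2)^\ell$ is bounded by $2^{-\ell}$ on $\mathcal C$. Its squared norm is $\pi\int_{-1}^1(1-x^2)^\ell dx\ge2\pi/(\ell+1)$. The normalized eigenfunction $\psi$ therefore satisfies $|B^*\psi|^2\le(\ell+1)4^{-\ell}\le2^{-\ell}$. Taking $\yin=\psi$ and its optimal null control in \eqref{eq:pairing}, we obtain
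\begin{equation}\label{eq:decaynec}
|\Pi_N(\lambda)|\le\Lambda^{2r}2^{-\sqrt\lambda/4}\le e^{-\sqrt\lambda/8},\qquad\sqrt\Lambda\le\lambda\le\Lambda,
\end{equation}
for large $\Lambda$.

The function $F(\vartheta)=\Pi_N(\Lambda\sin^2(\vartheta/2))$ is an even trigonometric polynomial of degree at most $S$. It satisfies $F(0)=1$, and $|F|\le1$ on $\mathbb R$. Since $e^{\ii S\vartheta}F(\vartheta)$ is bounded and analytic in the upper half-plane, Poisson's inequality gives, for $\eps>0$,
\[
-S\eps+\log|F(\ii\eps)|\le\frac1\pi\int_{\mathbb R}\frac{\eps\log|F(\vartheta)|}{\vartheta^2+\eps^2}\,d\vartheta .
\]
We divide by $\eps$ and let $\eps\to0$. As $\log|F(\ii\eps)|=\bigo(\eps^2)$, monotone convergence yields
\[
S\ge\frac2\pi\int_0^\pi\log\frac1{|F(\vartheta)|}\,\frac{d\vartheta}{\vartheta^2}.
\]
For $\pi\Lambda^{-1/4}\le\vartheta\le\pi$, \eqref{eq:decaynec} and $\sin(\vartheta/2)\ge\vartheta/\pi$ give $\log(1/|F(\vartheta)|)\ge\sqrt\Lambda\,\vartheta/(8\pi)$. Integration over this interval proves \eqref{eq:lower}.

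For the last assertion, let $c$ denote positive constants depending only on $\eta$. We have $R(z)\ge1/T_s(\omega_0)\ge c$ at the points
\[
z_j=\frac{\cos(2\pi j/s)-\omega_0}{\omega_q},\qquad0\le j\le s/2,
\]
and on the interval $[z_0,0]$. Since $|z_j|\asymp1+j^2$ and $\Lambda/N\le\beta_s\asymp s^2$, there is $\lambda\in[c\Lambda,\Lambda]$ with $R(-\lambda/N)\ge c$. Then $\Pi_N(\lambda)\ge c^N$, and \eqref{eq:decaynec} forces $N\ge c\sqrt\Lambda$. Finally $s^2\ge c\Lambda/N$, so $S=Ns\ge c\sqrt{\Lambda N}\ge c\Lambda^{3/4}$.
\end{proof}

\begin{remark}\label{rem:implicit}
For null control, implicit methods also need a number of stages that grows with the stiffness. Take $\partial_ty=\nu\partial_x^2y$ on $(0,1)$ with a scalar Dirichlet control at one end, so that $\dim H=\lfloor\sqrt{\Lambda/\nu}/\pi\rfloor$. For a Runge-Kutta scheme independent of $\nu$, the matrix $\Pi_N(A)$ is invertible for all but finitely many $\nu\in[1,2]$. Null controllability with $S$ scalar stage controls then requires $S\ge\dim H$. Conversely, the implicit Euler method is admissible with $\gamma=\frac12$, so $\bigo(\sqrt\Lambda)$ steps suffice by Theorem~\ref{th:obs}. For such Galerkin approximations of the heat equation, the worst-case stage counts are thus of order $\sqrt\Lambda$ for implicit schemes, and of order $\sqrt\Lambda\log\Lambda$ for the explicit schemes of Theorem~\ref{th:lower}, whose stages involve no linear solves.
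\end{remark}

\begin{thebibliography}{99}

\bibitem{ABV21}
A.~Abdulle, C.-E. Br\'ehier, and G.~Vilmart.
Convergence analysis of explicit stabilized integrators for parabolic semilinear stochastic PDEs.
arXiv:2102.03209, 2021.

\bibitem{AV}
I.~Almuslimani and G.~Vilmart.
Explicit stabilized integrators for stiff optimal control problems.
arXiv:1910.10584, 2019.

\bibitem{BL06}
J.~F. Bonnans and J.~Laurent-Varin.
Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control.
{\em Numer. Math.}, 103:1--10, 2006.

\bibitem{BH20}
F.~Boyer and V.~Hern\'andez-Santamar\'{\i}a.
Carleman estimates for time-discrete parabolic equations and applications to controllability.
{\em ESAIM Control Optim. Calc. Var.}, 26, article 12, 2020.

\bibitem{BHL11}
F.~Boyer, F.~Hubert, and J.~Le~Rousseau.
Uniform controllability properties for space/time-discretized parabolic equations.
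{\em Numer. Math.}, 118:601--661, 2011.

\bibitem{BLR14}
F.~Boyer and J.~Le~Rousseau.
Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 31:1035--1078, 2014.

\bibitem{EV10}
S.~Ervedoza and J.~Valein.
On the observability of abstract time-discrete linear parabolic equations.
{\em Rev. Mat. Complut.}, 23:163--190, 2010.

\bibitem{EZ15}
S.~Ervedoza and E.~Zuazua.
Transmutation techniques and observability for time-discrete approximation schemes of conservative systems.
{\em Numer. Math.}, 130:425--466, 2015.

\bibitem{FZ00}
E.~Fern\'andez-Cara and E.~Zuazua.
The cost of approximate controllability for heat equations: the linear case.
{\em Adv. Differential Equations}, 5:465--514, 2000.

\bibitem{FI96}
A.~V. Fursikov and O.~Yu. Imanuvilov.
{\em Controllability of evolution equations}.
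Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GH20}
P.~Gonz\'alez~Casanova and V.~Hern\'andez-Santamar\'{\i}a.
Carleman estimates and controllability results for fully-discrete approximations of 1-D parabolic equations.
arXiv:2012.02156, 2020.

\bibitem{Hager00}
W.~W. Hager.
Runge-Kutta methods in optimal control and the transformed adjoint system.
{\em Numer. Math.}, 87:247--282, 2000.

\bibitem{HLW06}
E.~Hairer, C.~Lubich, and G.~Wanner.
{\em Geometric numerical integration}.
Springer, Berlin, second edition, 2006.

\bibitem{IT90}
K.~G. Ivanov and V.~Totik.
Fast decreasing polynomials.
{\em Constr. Approx.}, 6:1--20, 1990.

\bibitem{LR95}
G.~Lebeau and L.~Robbiano.
Contr\^ole exact de l'\'equation de la chaleur.
{\em Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{LW26}
Q.~L\"u and Y.~Wang.
From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes.
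arXiv:2610.02983, 2026.

\bibitem{Mi10}
L.~Miller.
A direct Lebeau-Robbiano strategy for the observability of heat-like semigroups.
{\em Discrete Contin. Dyn. Syst. Ser. B}, 14:1465--1485, 2010.

\bibitem{MZ10}
A.~M\"unch and E.~Zuazua.
Numerical approximation of null controls for the heat equation: ill-posedness and remedies.
{\em Inverse Problems}, 26:085018, 2010.

\bibitem{HoS80}
P.~J. van~der Houwen and B.~P. Sommeijer.
On the internal stability of explicit, $m$-stage Runge-Kutta methods for large $m$-values.
{\em Z. Angew. Math. Mech.}, 60:479--485, 1980.

\bibitem{VHS90}
J.~G. Verwer, W.~H. Hundsdorfer, and B.~P. Sommeijer.
Convergence properties of the Runge-Kutta-Chebyshev method.
{\em Numer. Math.}, 57:157--178, 1990.

\bibitem{Zh08}
C.~Zheng.
Controllability of the time discrete heat equation.
{\em Asymptot. Anal.}, 59:139--177, 2008.

\end{thebibliography}
\end{document}
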